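# Quasi-Polynomial Agnostic Learning of Gaussian Polytopes by Matrix Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of intersections of $k$ halfspaces under the Gaussian distribution on $\mathbb R^n$, with query access to the labels. We give an algorithm that reaches error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n)\,2^{\mathrm{polylog}(k/\varepsilon)}$. The best previous bound, $\mathrm{poly}(n)\,2^{\mathrm{poly}((\log k)/\varepsilon)}$, is exponential in $1/\varepsilon$. Our bound also holds for linear decision trees with $k$ leaves and for nearest-neighbour rules with $k$ prototypes. For intersections and constant $\varepsilon$, the running time is $\mathrm{poly}(n)\,k^{O(\log\log k)}$. The results follow from a representation theorem: every polytope is close to a Matrix Product State (MPS) of quasi-polynomial bond dimension. To prove it, we establish a switching lemma for Gaussian polytopes and an inequality that bounds the approximate rank of a function by that of its restrictions.

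## 1 Introduction

### 1.1 Background

An agnostic learner receives arbitrary labels and must predict them almost as well as the best concept in a given class. For intersections of $k$ halfspaces under the Gaussian distribution, Klivans, O'Donnell and Servedio (2008) achieved this in time $n^{O((\log k)/\varepsilon^4)}$ by polynomial regression. Pesenti, Slot and Wiedmer (2026) reduced the exponent to $\tilde O((\log k)/\varepsilon^2)$. With random examples alone, exponential dependence on $1/\varepsilon$ appears unavoidable, since statistical query algorithms need complexity $n^{\Omega(1/\varepsilon^2)}$ even for one halfspace (Diakonikolas et al., 2021).

Diakonikolas et al. (2024) showed that label queries help, and obtained time $\mathrm{poly}(n)\,2^{\mathrm{poly}((\log k)/\varepsilon)}$. They gave evidence that exponential dependence on $1/\varepsilon$ is necessary for proper query learners, and left the improper case open.

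The Boolean analogue of this class, CNF formulas, is better understood. The switching lemma of Håstad (1986) leads to sparse Fourier approximations (Linial, Mansour and Nisan, 1993; Mansour, 1995), which can be learned agnostically with queries (Gopalan, Kalai and Klivans, 2008). The resulting time is quasi-polynomial in the size and in $1/\varepsilon$. That argument needs a rapidly decaying spectrum, and the Hermite spectrum of even one halfspace decays only polynomially.

### 1.2 Our Contributions

We show that exponential dependence on $1/\varepsilon$ is unnecessary, even for polynomially many halfspaces. For $k\ge3$ and $0<\varepsilon\le1/2$, put

$$
R(k,\varepsilon)=\min\Big\{\exp\big(C\ln^{97}(k/\varepsilon)\big),\ \exp\big(C\varepsilon^{-4}\ln k\cdot\ln\tfrac{\ln k}{\varepsilon}\big)\Big\}. \tag{1}
$$

Our learner runs in time $\mathrm{poly}(n,R(k,\varepsilon))$ (Theorem 4.1). The first bound turns exponential time into quasi-polynomial time when $k$ and $1/\varepsilon$ are polynomial in $n$. We have not optimized the exponent $97$. The second bound gives $k^{O(\log\log k)}$ at constant accuracy, which is the form of Mansour's bound for CNF formulas.

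The proof replaces Fourier sparsity by low rank across cuts of the variables. Section 2 shows that a Gaussian random restriction turns a polytope into a disjoint union of low-dimensional pieces, up to very small error. Section 3 transfers low rank from the restrictions to the polytope itself. These two sections contain the new arguments. Section 4 derives the algorithm by combining known techniques: the sweep used in agnostic MPS tomography (Cramer et al., 2010; Bakshi et al., 2025), the estimator of Kushilevitz and Mansour (1993), and the boosting method of Kalai and Kanade (2009).

### 1.3 Set-up of the Model

We write $\gamma$ for the standard Gaussian measure and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$. The Euclidean norm is $|\cdot|$, and $P_V$ is the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants. A *$k$-polytope* is a possibly unbounded set

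$$K=\{x\in\mathbb R^n:a_i\cdot x\le b_i,\ i=1,\dots,k\},\qquad |a_i|=1.$$

As in Diakonikolas et al. (2024), the learner may evaluate an arbitrary measurable function $y:\mathbb R^n\to\{\pm1\}$ at points of its choice. The error of a classifier $f$ is $\mathrm{err}(f)=\gamma(f\ne y)$. We work in real arithmetic, with Gaussian sampling and polynomial-time symmetric eigendecomposition.

Let $\phi^0,\phi^1,\dots$ be the orthonormal Hermite polynomials. An *MPS of degree $D$ and bond dimension $R$* is a function

$$\Psi(x)=\sum_{s_1,\dots,s_n=0}^{D}A_1^{s_1}\cdots A_n^{s_n}\,\phi^{s_1}(x_1)\cdots\phi^{s_n}(x_n),$$

where the matrices $A_j^s$ have at most $R$ rows and columns and their product is a scalar.

A *cut* splits the variables into two groups. A function has *rank* at most $R$ across the cut if it is a sum of at most $R$ products of a function of one group and a function of the other. A polynomial of degree at most $D$ in each variable is such an MPS exactly when it has rank at most $R$ across every prefix cut (Vidal, 2003; Oseledets, 2011).

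## 2 A Switching Lemma for Gaussian Polytopes

### 2.1 Main Result and Tools

A Gaussian random restriction writes $X=\sqrt{1-\delta^2}\,Z+\delta G$ with independent $Z,G\sim\gamma$, and fixes $Z$. Such restrictions have been used for polynomial threshold functions, for example by Kelley and Meka (2022).

**Theorem 2.1.** *Let $K$ be a $k$-polytope with $k\ge3$. Let $0<p\le1/2$, $\ell=\ln(k/p)$ and $0<\delta\le c\ell^{-23}$. There are at most $e^{C\ell^2}$ disjoint sets $A_\nu\subseteq\mathbb R^n\times\mathbb R^n$, and subspaces $U_\nu\subseteq\mathbb R^n$ of dimension at most $C\ell^3$, such that:*

1. *$A_\nu$ is defined by at most $Ck\ell$ linear inequalities in $Z$ and $P_{U_\nu}G$;*
2. *$\Pr\big[1_K(X)\ne\sum_\nu1_{A_\nu}(Z,G)\big]\le p$.*

We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A nonnegative random variable with a log-concave density has standard deviation at most its mean (Barlow, Marshall and Proschan, 1963).
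- **(F3)** A log-concave density $f$ on $\mathbb R^d$ with mean $w_0$ satisfies $\sup f\le e^df(w_0)$ (Fradelizi, 1997).
- **(F4)** For a subspace $S$ and $s>0$, $\gamma\{|P_Sx|>\sqrt{\dim S}+s\}\le e^{-s^2/2}$.

### 2.2 Depth of a Typical Point

Nazarov (2003) bounds the Gaussian mass near the boundary of a convex set by moving boundary points outwards. We need a bound relative to the mass of the polytope, which may be very small. A thin slab shows that some directions must then be excluded. The next lemma says that only a few must be.

**Lemma 2.2.** *Let $L\ge10$ be an integer. Let $Q\subseteq\mathbb R^N$ be defined by at most $e^L$ inequalities $s_i(x):=b_i-a_i\cdot x\ge0$, and suppose $\gamma(Q)\ge e^{-L}$. There is a subspace $V$ of dimension at most $4L$ such that, for $x\sim\gamma$ conditioned on $Q$, with probability at least $1/2$,*

$$s_i(x)\ge cL^{-11}\,\mathrm{dist}(a_i,V)\quad\text{for all }i.$$

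*Proof.* Let $\gamma_Q$ be the conditional measure, with mean $\mu$ and covariance $\Sigma$. Its relative entropy with respect to $\gamma$ is $\ln(1/\gamma(Q))\le L$. Gaussians maximize entropy for a given covariance, so the eigenvalues $\sigma_j$ of $\Sigma$ satisfy

$$\tfrac12|\mu|^2+\tfrac12\sum_j(\sigma_j-1-\ln\sigma_j)\le L.$$

Let $V$ be the span of the eigenvectors with $\sigma_j<1/4$. Each contributes more than $1/4$ to the left side, so $d:=\dim V\le4L$. Also $|\mu|\le\sqrt{2L}$.

Put $h_i=\mathrm{dist}(a_i,V)$, and call $i$ *active* if $h_i>0$. Rescale each active inequality so that $h_i=1$, and let $u_i=P_{V^\perp}a_i$, a unit vector. Under $\gamma_Q$, an active slack $s_i$ is nonnegative and log-concave, with variance at least $1/4$. By (F2),

$$s_i(\mu)\ge1/2\quad\text{for every active }i. \tag{2}$$

Set

$$t=2L,\qquad B=4L,\qquad\theta=\frac1{100L},\qquad\kappa=\frac{\theta}{32B},\qquad\Delta=\frac{\kappa^2}{9t^2B}.$$

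Let $\mathcal S$ be the family of subspaces spanned by at most $t$ of the $u_i$, so that $|\mathcal S|\le e^{3L^2}$. Define

$$T=\{x:|P_Sx|\le B\text{ for all }S\in\mathcal S\}.$$

This set is convex and contains $\mu$. By (F4) with $s=3L$, we have $\gamma(T^c)\le e^{-3L^2/2}$, and hence $\gamma_Q(T)\ge0.99$.

**Step 1: most fibres contain a deep point.** By (F1), the law of $P_Vx$ under $\gamma_Q$ has a log-concave density $f$, with mean $w_0=P_V\mu$. Put $W=P_V(Q\cap T)$ and $W'=(1-\theta)W+\theta w_0$. Log-concavity and (F3) give $f((1-\theta)w+\theta w_0)\ge e^{-\theta d}f(w)$. Therefore

$$\gamma_Q(P_Vx\in W')\ge0.99\,(1-\theta)^de^{-\theta d}\ge0.9.$$

This also holds trivially when $d=0$.

If $P_Vx\in W'$, there is $x''\in Q\cap T$ such that $x'=(1-\theta)x''+\theta\mu$ has the same projection onto $V$ as $x$. By (2),

$$x'\in T,\qquad x-x'\in V^\perp,\qquad s_i(x')\ge\theta/2\ \text{ for every active }i. \tag{3}$$

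**Step 2: nearly tight constraints span few directions.** Call an ordered $t$-tuple $J$ of active indices *spread* if each of its vectors $u_i$ has distance at least $\kappa$ from the span of its predecessors. Call $x\in Q\cap T$ *bad* if some spread tuple has $s_i(x)\le\Delta$ for all its indices. We claim that

$$\gamma_Q(\text{bad})\le0.01. \tag{4}$$

We may assume that a spread tuple exists. Put $\omega=3t\Delta$ and $\lambda=1/(Bt\omega)$, and define the convex functions

$$\Phi_J(x)=\frac\lambda2\sum_{i\in J}(\omega-s_i(x))_+^2,\qquad\Phi=\max_{J\text{ spread}}\Phi_J.$$

For bad $x$, let $J(x)$ be the first maximizing tuple in a fixed order. Since $x\in Q$, every term $(1-s_i(x)/\omega)_+^2$ is at most $1$. For a tuple witnessing badness, these terms sum to at least $t(1-2\Delta/\omega)>t-1$. So all $t$ terms of $J(x)$ are positive. Define

$$v(x)=P_{V^\perp}\nabla\Phi_{J(x)}(x)=\lambda\sum_{i\in J(x)}(\omega-s_i(x))\,u_i.$$

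The map $x\mapsto x+v(x)$ is injective on the bad set. Indeed, if two points $x,\tilde x$ have the same image, then $x-\tilde x\in V^\perp$. Each $\nabla\Phi_{J(x)}(x)$ is a subgradient of $\Phi$, so monotonicity of subgradients gives

$$0\le(v(x)-v(\tilde x))\cdot(x-\tilde x)=-|x-\tilde x|^2.$$

On the set where $J(x)=J$, the map is affine with linear part $I+\lambda\sum_{i\in J}u_ia_i^{\top}$. Let $\Gamma_J$ be the Gram matrix of $(u_i)_{i\in J}$. Since $a_i\cdot u_j=u_i\cdot u_j$, the Jacobian is

$$\det(I+\lambda\Gamma_J)\ge(\lambda\kappa^2)^t=3^t.$$

Moreover $|v(x)|\le1/B$ and $v(x)$ lies in a member of $\mathcal S$, so $|x\cdot v(x)|\le1$. The Gaussian density at $x+v(x)$ is thus at least $e^{-2}$ times that at $x$. A change of variables gives $1\ge e^{-2}3^t\gamma(\text{bad})$. Since $\gamma(Q)\ge e^{-L}$, this proves (4).

**Step 3: a short list of translations moves most points inwards.** Call $x\in Q\cap T$ *good* if it is not bad and $P_Vx\in W'$. The good points have $\gamma_Q$-measure at least $1/2$.

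Fix a good $x$, and let $I$ be the set of active indices with $s_i(x)\le\Delta$. Suppose first that $I\neq\emptyset$. Choosing vectors greedily, we find a subspace $S\in\mathcal S$ of dimension less than $t$ with $\mathrm{dist}(u_i,S)<\kappa$ for all $i\in I$.

Let $z$ be the point of least norm in the convex hull of $\{P_Su_i:i\in I\}$. By Carathéodory's theorem, $z=\sum\alpha_iP_Su_i$ is a convex combination with at most $t$ terms. The vector $q=\sum\alpha_iu_i$ lies in a member of $\mathcal S$ and satisfies $|q-z|\le\kappa$. With $x'$ as in (3),

$$\theta/4\le\sum\alpha_i\big(s_i(x')-s_i(x)\big)=q\cdot(x-x')\le2B|q|.$$

So $|q|\ge4\kappa$ and $|z|\ge3\kappa$. By minimality of $z$, we have $u_i\cdot z/|z|\ge3\kappa$ for all $i\in I$.

Fix in advance a $\kappa$-net of the unit sphere of every member of $\mathcal S$, each of size at most $(3/\kappa)^t$. Some net vector $e$ satisfies $u_i\cdot e\ge2\kappa$ for all $i\in I$. If $I$ is empty, take $e=0$ instead.

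At the point $x-\frac\Delta2e$, the slacks indexed by $I$ are at least $\kappa\Delta$. The other active slacks are at least $\Delta/2$, and the inactive slacks are unchanged. There are only $M=e^{O(L^2)}$ possible vectors $e$, so one of them serves a set of good points of $\gamma$-measure at least $\gamma(Q)/(2M)$. On that set $|x\cdot e|\le B$, so the translation reduces the Gaussian density by a factor of at most $2$.

**Step 4: interpolation.** Let $F(\rho)=\gamma\{x:s_i(x)\ge\rho h_i\text{ for all }i\}$. Step 3 gives $F(\kappa\Delta)\ge F(0)/(4M)$. By (F1), $F$ is log-concave. Hence

$$F(\rho)\ge F(0)/2\qquad\text{at}\qquad\rho=\frac{\kappa\Delta\ln2}{\ln(4M)}\ge cL^{-11}.\qquad\square$$

### 2.3 Construction of the Pieces

We apply Lemma 2.2 repeatedly. Each round certifies half of the remaining mass of $K$ and splits the rest into polytopes.

**Proof of Theorem 2.1.** Set

$$H=\lceil\log_2(4/p)\rceil,\qquad L=\max\{10,\lceil\ln(4k^H/p)\rceil\}=O(\ell^2),$$

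and let $r=cL^{-11}$ be the depth in Lemma 2.2. We build a $k$-ary tree of height at most $H$. A node $\nu$ at depth $j$ carries a set $Q_\nu$ of pairs $(Z,G)$, defined by at most $jk$ linear inequalities. The root carries the whole space. Strict and weak inequalities differ here only on null sets.

Let $\nu$ have depth less than $H$. If $\Pr[Q_\nu\cap\{X\in K\}]<e^{-L}$, we abandon $\nu$. Otherwise we apply Lemma 2.2 to the polytope $Q_\nu\cap\{X\in K\}$ in $\mathbb R^{2n}$. The resulting subspace is contained in $V_\nu\oplus V_\nu$ for some $V_\nu\subseteq\mathbb R^n$ of dimension at most $8L$.

In these coordinates, the $i$th constraint of $K$ has normal $(\sqrt{1-\delta^2}\,a_i,\delta a_i)$. Its distance from $V_\nu\oplus V_\nu$ is $h_{\nu i}:=\mathrm{dist}(a_i,V_\nu)$. So at least half the mass of $Q_\nu\cap\{X\in K\}$ satisfies

$$b_i-a_i\cdot X\ge rh_{\nu i}\quad\text{for all }i\le k. \tag{5}$$

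Put $X_\nu=\sqrt{1-\delta^2}\,Z+\delta P_{V_\nu}G$, and consider the $k$ tests

$$b_i-a_i\cdot X_\nu\ge rh_{\nu i}/2. \tag{6}$$

Let $A_\nu$ be the part of $Q_\nu$ where all tests pass. The $i$th child of $\nu$ carries the part of $Q_\nu$ where test $i$ is the first to fail.

The sets $A_\nu$ are disjoint, and there are at most $k^H$ of them. Property 1 holds with $U_\nu$ the sum of the spaces $V_{\nu'}$ along the path to $\nu$, whose dimension is at most $8LH$.

For property 2, note that $a_i\cdot(X-X_\nu)$ is a centred Gaussian with standard deviation $\delta h_{\nu i}$. Let $E$ be the event that $|a_i\cdot(X-X_\nu)|>rh_{\nu i}/2$ for some $\nu$ and $i$. By the assumption on $\delta$,

$$\Pr[E]\le2k^{H+1}e^{-r^2/(8\delta^2)}\le p/6.$$

Outside $E$, condition (5) implies (6), and (6) implies $X\in K$. In particular, false positives have probability at most $\Pr[E]$.

Let $M_j$ be the probability that $X\in K$ and $(Z,G)$ reaches depth $j$. Then $M_{j+1}\le M_j/2+\Pr[E]$, so $M_H\le p/4+2\Pr[E]$. The abandoned nodes contain at most $k^He^{-L}\le p/4$ of the mass of $\{X\in K\}$. The total error is at most $p/2+3\Pr[E]\le p$. $\square$

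## 3 Representation of Polytopes by Matrix Product States

### 3.1 Main Result and Tools

**Theorem 3.1.** *Let $K\subseteq\mathbb R^n$ be a $k$-polytope with $k\ge3$, and let $0<\varepsilon\le1/2$. There is an MPS $\Psi$ of degree $O(\varepsilon^{-4}\ln k)$ and bond dimension at most $R(k,\varepsilon)$ such that $\|1_K-\Psi\|\le\varepsilon$.*

Write $g=1_K$, and let $g_{\le D}$ be its Hermite expansion truncated at total degree $D$. We use two known bounds.

- **(F5)** $\|g-g_{\le D}\|^2\le C\sqrt{(\ln k)/D}$ (Klivans, O'Donnell and Servedio, 2008).
- **(F6)** $\gamma\{|\max_i(a_i\cdot x-b_i)|\le\theta\}\le C\theta\sqrt{\ln k}$ for all $\theta>0$. This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017).

### 3.2 From Restrictions to the Whole Function

For a random vector $v$ in a separable Hilbert space, define

$$e_r(v)=\inf_P\big(\mathbb E|v-Pv|^2\big)^{1/2},$$

where $P$ ranges over fixed orthogonal projections of rank at most $r$. If $v=f(x,\cdot)$ for a function $f(x,y)$ of independent variables, then $e_r(v)$ is the $L^2$ distance from $f$ to the functions of rank at most $r$. We then write $e_r(f)$. This quantity is symmetric in $x$ and $y$.

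The next lemma has an analogue for entanglement entropy, which follows from strong subadditivity. We need a version for approximate rank, because an entropy bound does not give enough control at small error.

**Lemma 3.2.** *Let $x_1,x_2$ be independent, and suppose $|v(x_1,x_2)|\le1$ everywhere. Put*

$$\alpha^2=\mathbb E_{x_1}e_r(v(x_1,\cdot))^2,\qquad\beta^2=\mathbb E_{x_2}e_s(v(\cdot,x_2))^2.$$

*Then $e_{rs/\eta^4}(v)\le\alpha+\beta+\eta$ for every $\eta>0$.*

*Proof.* Take projections $P=P(x_1)$ of rank at most $r$ and $Q=Q(x_2)$ of rank at most $s$ that attain the errors $\alpha$ and $\beta$. To ensure measurability, one may choose them from a countable dense family, at an arbitrarily small loss.

The operator $\bar Q=\mathbb EQ$ has trace at most $s$. Let $\Pi$ be its spectral projection for the interval $[0,\tau]$, where $\tau=\eta^4/r$. Then $I-\Pi$ has rank at most $rs/\eta^4$, so it suffices to bound $\Pi v$.

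By independence,

$$\mathbb E\|P\Pi Q\|_{\mathrm{HS}}^2=\mathbb E\,\mathrm{tr}(P\Pi\bar Q\Pi)\le r\tau=\eta^4.$$

Put $v_1=\Pi Pv$ and $v_2=\Pi Qv$. Since $|v|\le1$,

$$\mathbb E\,(v_1\cdot v_2)=\mathbb E\,(v\cdot P\Pi Qv)\le\eta^2.$$

In the root mean square norm, $\|\Pi v-v_1\|\le\alpha$ and $\|\Pi v-v_2\|\le\beta$. Therefore

$$\|v_1+v_2\|^2=\|v_1-v_2\|^2+4\,\mathbb E\,(v_1\cdot v_2)\le(\alpha+\beta)^2+4\eta^2.$$

It follows that $\|\Pi v\|\le\frac12\|v_1+v_2\|+\frac12(\alpha+\beta)\le\alpha+\beta+\eta$. $\square$

Now let $f(x_1,\dots,x_m;y_1,\dots,y_m)$ be a function of $2m$ independent blocks, with $|f|\le1$. For $I,J\subseteq[m]$, fix at random all blocks other than $x_I$ and $y_J$. Let $e_r(I,J)$ be the root mean square of $e_r$ of the restricted function, across the cut between $x_I$ and $y_J$.

**Corollary 3.3.** *Suppose $e_r(\{i\},\{j\})\le\alpha$ for all $i,j$, and let $0<\eta\le1$. Then $e_R(f)\le m^2(\alpha+\eta)$ for $R=(r/\eta^4)^{m^2}$.*

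*Proof.* For disjoint $I,I'$, apply Lemma 3.2 with the Hilbert space of functions of $y_J$. Averaging over the fixed blocks by Minkowski's inequality gives

$$e_{rs/\eta^4}(I\cup I',J)\le e_r(I,J)+e_s(I',J)+\eta.$$

By symmetry, the same holds in the second argument. Merge the $y$-blocks for each $i$, and then merge the $x$-blocks. This takes $m^2-1$ merges in total. $\square$

### 3.3 Rank across One Cut

**Lemma 3.4.** *Across every cut of the coordinates, $e_R(g)\le\varepsilon$ for some $R\le\exp(C\ln^{97}(k/\varepsilon))$.*

*Proof.* Let $p=c_0(\varepsilon/k)^4$, where $c_0$ is a small absolute constant, and let $\ell=\ln(k/p)$. Choose an integer $m=O(\ell^{46})$ such that Theorem 2.1 applies with $\delta=m^{-1/2}$. Let $N\le e^{C\ell^2}$ be a positive upper bound on the number of pieces.

We first approximate one piece $A_\nu$. Write $G=G'+G''$ according to the cut, and put $U=U_\nu$ and $d=\max\{1,\dim U\}$. For a parameter $0<\sigma<1$, replace $P_UG'$ by the nearest point of a fixed $\sigma$-net of the ball of radius $d/\sigma$ in $U$. For every fixed $Z$, the resulting indicator has rank at most the size of the net, which is at most $(3d/\sigma^2)^d$.

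The indicator can change only if $|P_UG'|>d/\sigma$, or if $P_UG$ is within $\sigma$ of one of the defining hyperplanes. For every $Z$, this has probability $O(k\ell\sigma)$. So we can take $\sigma=e^{-O(\ell^2)}$ and have $L^2$ error at most $\sqrt p/N$.

Summing over the pieces and using Theorem 2.1, we obtain

$$\Big(\mathbb E_Z\,e_r\big(G\mapsto g(\sqrt{1-\delta^2}Z+\delta G)\big)^2\Big)^{1/2}\le2\sqrt p,\qquad r=e^{O(\ell^5)}. \tag{7}$$

Write $g=g(x,y)$ according to the cut, and define a function of independent standard Gaussian blocks by

$$f(x_1,\dots,x_m;y_1,\dots,y_m)=g\Big(\frac{x_1+\dots+x_m}{\sqrt m},\frac{y_1+\dots+y_m}{\sqrt m}\Big).$$

This substitution is an isometric embedding on each side of the cut. Hence $f$ and $g$ have the same nonzero singular values.

Fixing all blocks except $x_i$ and $y_j$ gives exactly the restriction in (7). Corollary 3.3 with $\eta=\sqrt p$ now yields

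$$e_R(g)\le3m^2\sqrt p,\qquad\ln R=O(m^2\ell^5)=O(\ell^{97}).$$

Since $\ell\le2\ln(1/p)$, the quantity $m^2p^{1/4}$ is bounded by a constant independent of $c_0$. Thus $3m^2\sqrt p\le Cp^{1/4}\le\varepsilon$ when $c_0$ is small enough. $\square$

### 3.4 Rank across All Cuts

**Proof of Theorem 3.1.** By (F5), choose $D=O(\varepsilon^{-4}\ln k)$ with $\|g-g_{\le D}\|\le\varepsilon/3$. We prove the two bounds in (1) separately.

*First bound.* We group the coordinates, so that the number of cuts to be handled does not depend on $n$. Let $U$ be the span of the normals $a_i$, and give coordinate $j$ the weight $(P_U)_{jj}$. The weights sum to at most $k$.

Put $w=\varepsilon^2/(18kD^2)$. Greedily split $[n]$ into consecutive intervals, each either *light*, meaning of total weight at most $w$, or a single heavier coordinate. Any two consecutive intervals have total weight above $w$, so there are $M\le3k/w$ intervals.

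For a light interval $I$, let $\Pi_I$ project functions of $x_I$ onto the span of $1$ and the $k$ forms $(a_i)_I\cdot x_I$. For a heavy coordinate, let $\Pi_I$ project onto polynomials of degree at most $D$. Put $\Pi=\bigotimes_I\Pi_I$. The function $g$ depends on $x_I$ only through those $k$ forms. So $\Pi$ removes from $g_{\le D}$ exactly the Hermite terms that have degree at least two in some light interval.

Identify the degree-$j$ part of $g$ isometrically with a symmetric tensor $T_j\in U^{\otimes j}$. Let $P_I$ be the coordinate projection for a light interval, and let $P_I^{(a)}$ denote its action on the $a$th factor. We have $\|P_UP_IP_U\|_{\mathrm{op}}\le\mathrm{tr}(P_UP_I)\le w$. The terms of degree at least two in $x_I$ therefore have squared norm at most

$$\sum_{a<b}T_j\cdot P_I^{(a)}P_I^{(b)}T_j\le\binom j2w^2|T_j|^2.$$

Summing over $j\le D$ and over $I$ gives $\|(1-\Pi)g_{\le D}\|^2\le MD^2w^2/2\le\varepsilon^2/9$. Hence $\|g-\Pi g\|\le2\varepsilon/3$.

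For the cut after the $j$th interval, Lemma 3.4 gives a projection $Q_j$ on functions of the variables to its left. It has rank at most $R_0=\exp(O(\ln^{97}(k/\varepsilon)))$ and satisfies $\|g-Q_jg\|\le\varepsilon/(3M)$. As in the usual truncation of tensor trains, put

$$g_0=Q_1Q_2\cdots Q_{M-1}g.$$

Telescoping gives $\|g-g_0\|\le\varepsilon/3$. The rank of $g_0$ across the $j$th cut is at most $R_0$, because $Q_1,\dots,Q_{j-1}$ act only on the left of that cut.

Let $\Psi=\Pi g_0$. Then $\|g-\Psi\|\le\varepsilon$, and $\Psi$ has degree at most $D$ in each variable. The operator $\Pi$ does not increase the ranks between intervals. For a cut inside a light interval, the left factors lie in the span of products of $R_0$ functions with $k+1$ affine forms. So the bond dimension is at most $(k+1)R_0$.

*Second bound.* We use a smooth approximation with summable derivatives, an idea going back to Bentkus (1990). Put $z_i=a_i\cdot x-b_i$ and

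$$f(x)=q(z)=\frac1{1+\sum_ie^{\beta z_i}},\qquad\beta=\frac{\ln(6k/\varepsilon)}\theta,\qquad\theta=\frac{c\varepsilon^2}{\sqrt{\ln k}}.$$

Where $|\max_iz_i|>\theta$, we have $|f-g|\le\varepsilon/6$. By (F6), $\|f-g\|\le\varepsilon/3$, and so $\|g-f_{\le D}\|\le2\varepsilon/3$.

The numbers $p_i=e^{\beta z_i}q(z)$ sum to at most $1$, and

$$q(z+u)=\frac{q(z)}{1+\sum_ip_i(e^{\beta u_i}-1)}.$$

The absolute values of the Taylor coefficients in $u$ are dominated by the coefficients of $1/(1-\sum_ip_i(e^{\beta u_i}-1))$. This series is at most $2$ when every $u_i=1/(3\beta)$. Thus

$$\sum_{|\alpha|=j}\frac{|\partial^\alpha q(z)|}{\alpha!}\le2(3\beta)^j\quad\text{for all }z\text{ and }j.$$

Gaussian integration by parts gives

$$f_{\le D}=\sum_{|\alpha|\le D}\frac{\mathbb E\,\partial^\alpha q}{\alpha!}\,W_\alpha,$$

where the Wick product $W_\alpha$ is the degree-$|\alpha|$ Hermite component of $\prod_i(a_i\cdot x)^{\alpha_i}$. It has norm at most $\sqrt{|\alpha|!}$. It has rank at most $2^{|\alpha|}$ across every cut, because Wick products are multilinear in the forms and factor over disjoint sets of variables.

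The norms of the terms in this expansion sum to some $A\le\exp(O(D\ln(\beta D)))$. We now use Maurey's argument (Pisier, 1981). Sample $N=\lceil9A^2/\varepsilon^2\rceil$ terms with probabilities proportional to their norms, and form the unbiased average. Its mean squared error is at most $A^2/N$. So some combination of $N$ Wick products is within $\varepsilon/3$ of $f_{\le D}$. Its bond dimension is at most $2^DN$, which gives the second bound. $\square$

**Example 3.5 (Polynomial bond dimension is impossible).** Let $K=\{(x,y)\in\mathbb R^{2k}:x_i+y_i\le b\text{ for all }i\}$, where $\Pr[x_1+y_1>b]=1/k$. Consider the cut between $x$ and $y$, and let $k\to\infty$.

Let $\sigma$ be the top singular value of $1\{x_1+y_1>b\}$. Then $\sigma^4$ is at most the probability that $s+t$, $s'+t'$, $s+t'$ and $s'+t$ all exceed $b$, for independent standard Gaussians $s,t,s',t'$. The first two events have joint probability $k^{-2}$. Given them, the other two require $|s-t-s'+t'|<s+t+s'+t'-2b$. The left side is independent of the two sums, and the right side tends to zero in conditional probability. Hence $\sigma^2=o(1/k)$.

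Let $\rho$ be the squared distance from $1\{x_1+y_1\le b\}$ to rank one. Comparing with the complementary indicator gives $1/k-2\sigma^2\le\rho\le1/k$. The top squared singular value of $1\{x_1+y_1\le b\}$ is then $\rho_0\ge1-2/k$.

The function $1_K$ is the $k$th tensor power of this indicator. Its squared singular values with exactly $j$ non-top factors are each at most $\rho^j\rho_0^{k-j}$, and they sum to $\binom kj\rho^j\rho_0^{k-j}$. For large $k$, every approximation of rank at most $\frac12\binom kj$ therefore has squared error at least $(2j)^{-j}/20$. Since $j$ is arbitrary, Theorem 3.1 cannot hold with a bound polynomial in $k/\varepsilon$.

## 4 Agnostic Learning with Queries

### 4.1 Main Result

We identify a set $A$ with the classifier $2\cdot1_A-1$.

**Theorem 4.1.** *Let $k\ge3$ and $0<\varepsilon,\zeta\le1/2$. There is a query algorithm that runs in time $\mathrm{poly}(n,R(k,\varepsilon),\ln(1/\zeta))$ and, with probability at least $1-\zeta$, returns a classifier $\hat f$ with*

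$$\mathrm{err}(\hat f)\le\inf_{K\text{ a }k\text{-polytope}}\mathrm{err}(K)+\varepsilon.$$

*The classifier can be evaluated within the same time bound, without queries. With $R(k,\varepsilon)$ replaced by the first expression in (1), the same holds for unions of at most $k$ $k$-polytopes that are disjoint up to null sets.*

The second class contains linear decision trees with $k$ leaves, of any depth, and nearest-neighbour rules with $k$ labelled prototypes.

### 4.2 Finding a Correlated MPS

The next lemma is a classical query version of the sweep that Bakshi et al. (2025) analyse for copies of a quantum state.

**Lemma 4.2.** *Given query access to $F:\mathbb R^n\to[-1,1]$, one can compute an MPS $\Psi$ and its norm in time $\mathrm{poly}(n,R,D,1/\xi,\ln(1/\zeta))$ with the following guarantee. With probability at least $1-\zeta$,*

$$|\langle F-\Psi,\Theta\rangle|\le\xi\|\Theta\|$$

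*holds for $\Theta=\Psi$ and for every MPS $\Theta$ of degree $D$ and bond dimension $R$.*

*Proof.* Put $\tau=\xi^2/(8n^2R)$. We construct spaces $E_j$ of functions of $x_1,\dots,x_j$, with orthonormal bases, starting from the constants $E_0$.

Given $E_{j-1}$, let $W_j=E_{j-1}\otimes\mathrm{span}(\phi^0,\dots,\phi^D)$, and let $w$ be the vector of its orthonormal basis functions. For independent Gaussian prefixes $u,u'\in\mathbb R^j$ and an independent Gaussian suffix $z$, define

$$\Gamma_j=\mathbb E\big[F(u,z)F(u',z)\,w(u)w(u')^{\top}\big].$$

This matrix is positive semidefinite, and its trace is at most $1$ by Bessel's inequality. Each entry of the integrand has second moment at most $1$. So medians of sample means give a symmetric estimate of $\Gamma_j$ with operator norm error at most $\tau/2$, using polynomially many queries.

Let $E_j\subseteq W_j$ be spanned by the eigenvectors of the estimate with eigenvalue above $\tau$. Each has Rayleigh quotient at least $\tau/2$ for $\Gamma_j$, so $\dim E_j\le2/\tau$. The compression of $\Gamma_j$ to the discarded subspace has norm at most $2\tau$. The basis functions are evaluated by multiplying the stored coefficient matrices, so every element of $E_n$ is an MPS.

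Let $P_j$ and $P_j'$ project the first $j$ variables onto $E_j$ and $W_j$ respectively. Then

$$F-P_nF=\sum_{j=1}^n\big[(P_{j-1}-P_j')F+(P_j'-P_j)F\big].$$

Let $\Theta$ have degree $D$ and bond dimension $R$. The first summand involves only Hermite degrees above $D$ in $x_j$, so it is orthogonal to $\Theta$. Across the cut after $x_j$, the second summand has operator norm at most $\sqrt{2\tau}$, while $\Theta$ has nuclear norm at most $\sqrt R\,\|\Theta\|$. Therefore

$$|\langle F-P_nF,\Theta\rangle|\le n\sqrt{2\tau R}\,\|\Theta\|=\tfrac\xi2\|\Theta\|.$$

Finally, estimate the coefficients of $P_nF$ by sampling, to obtain $\Psi\in E_n$ with $\|\Psi-P_nF\|\le\xi/2$. This proves the claim for $\Theta$. The claim for $\Psi$ follows from $\langle F-\Psi,\Psi\rangle=\langle P_nF-\Psi,\Psi\rangle$. The norm of $\Psi$ is that of its coefficient vector. $\square$

### 4.3 From Correlation to Classification

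**Proof of Theorem 4.1.** Put $\xi=\varepsilon/7$. Bond dimensions are subadditive under sums, by the standard block-diagonal construction, which Guo and Draper (2021) apply to disjoint Boolean terms. Apply Theorem 3.1 with accuracy $\xi/2$, or with accuracy $\xi/(2k)$ to each piece of a union. For every concept $f$, we obtain an MPS $\Theta$ with $\|f-\Theta\|\le\xi$ and $\|\Theta\|\le2$. Its degree $D$ and bond dimension $R$ are within the claimed time bound.

We use the potential of Kalai and Kanade (2009). Let $\psi(s)=1-s$ for $s\le0$ and $\psi(s)=e^{-s}$ for $s>0$. For a real function $h$, put

$$\Lambda(h)=\mathbb E\,\psi(yh),\qquad F_h=y\min\{1,e^{-yh}\}.$$

One label query evaluates $F_h$. Since $\psi'$ is $1$-Lipschitz,

$$\Lambda(h+u)\le\Lambda(h)-\langle F_h,u\rangle+\tfrac12\|u\|^2. \tag{8}$$

Start from $h=0$, with the convention $\mathrm{sgn}\,0=1$, and repeat the following steps.

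1. Apply Lemma 4.2 to $F_h$. If $\|\Psi\|\ge4\xi$, replace $h$ by $h+\Psi$ and begin a new round.
2. Estimate $\langle F_h,\mathrm{sgn}\,h\rangle$ to within $\xi$. If the estimate is at most $-2\xi$, replace $h$ by $h-\xi\,\mathrm{sgn}\,h$ and begin a new round.
3. Return $\hat f=\mathrm{sgn}\,h$.

Suppose that all estimates succeed. By (8), an update in step 1 lowers $\Lambda$ by at least $\frac12\|\Psi\|^2-\xi\|\Psi\|\ge4\xi^2$. An update in step 2 lowers it by at least $\xi^2/2$. Since $\Lambda(0)=1$ and $\Lambda\ge0$, there are at most $2/\xi^2+1$ rounds. We impose this limit on the algorithm and divide the failure probability among the rounds. The function $h$ is evaluated by replaying its updates in order.

At termination, every concept $f$ satisfies

$$\langle F_h,f\rangle\le\xi+(\xi+\|\Psi\|)\|\Theta\|\le11\xi,\qquad\langle F_h,\hat f\rangle\ge-3\xi.$$

Where $\hat f\ne y$, we have $F_h=y$. Where $\hat f=y$, we have $y(f-\hat f)\le0$, and $F_h$ is $y$ times a number in $[0,1]$. In both cases $y(f-\hat f)\le F_h(f-\hat f)$. Taking expectations gives

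$$2\big(\mathrm{err}(\hat f)-\mathrm{err}(f)\big)=\langle y,f-\hat f\rangle\le14\xi=2\varepsilon.\qquad\square$$

## 5 Conclusion

With label queries, Gaussian polytopes can be learned agnostically in time polynomial in the dimension and quasi-polynomial in both the number of facets and the inverse accuracy. Approximating even one halfspace by a polynomial requires degree polynomial in $1/\varepsilon$. In contrast, the logarithm of the bond dimension needed for a whole polytope is polylogarithmic in $k/\varepsilon$.

Two questions remain open. Example 3.5 shows that no improvement of Theorem 3.1 can give a fully polynomial algorithm, but it does not rule out other methods. Also, Lemma 2.2 relies on log-concavity, and we do not know whether the same learning bound holds on the Boolean cube.
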